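\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\chara}{\mathfrak{a}}
\newcommand{\charb}{\mathfrak{b}}

\title{Linear neural stacks and tapes are stably Turing complete\\ exactly in dimensions one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual differentiable stacks and tapes are linear in their contents, so imperfect actions blur what they store. We determine what a recurrent network can compute with such memories when its state, readings and actions are all adversarially perturbed at every step. With superposition stacks or one-dimensional tapes, a network of fixed size stably simulates $t$ steps of a Turing machine in $O(t^2)$ steps. The exponent is optimal: no controller with bounded state retains more than $O(\sqrt T)$ bits after $T$ steps. In particular, no such Stack RNN stably recognizes two kinds of balanced brackets in real time. With two-dimensional tapes, every decidable language can still be decided stably, but only polylogarithmically many bits are retained. In dimension three and higher, exactly the regular languages can be decided stably, however much time is allowed. The boundary of stable Turing completeness is thus the boundary between recurrent and transient random walks.
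\end{abstract}

\noindent\textbf{Keywords:} Turing Completeness, Stack RNN, Neural Tape, Stability, Length Generalization, Random Walks.

\section{Introduction}

The levels of the Chomsky hierarchy differ in the memory attached to a finite control. This suggests attaching a differentiable stack or tape to a recurrent network, and experiments show that doing so helps with nonregular tasks \cite{deletang}. The standard example is the superposition stack of Joulin and Mikolov \cite{joulin}. It belongs to a family that we call \emph{soft memories}, which have the following properties.
\begin{itemize}
\item The controller reads and writes through a single head.
\item Each step performs a weighted average of the possible head moves.
\item The cells are passive: no nonlinearity restores their contents.
\end{itemize}

Suppose that a controller gives weight $0.98$ to pushing and weight $0.02$ to doing nothing. After $10{,}000$ steps, the first symbol has spread along the stack with a standard deviation of $14$ cells. Better weights postpone this blurring, but a softmax with finite logits never removes it.

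Stogin, Mali and Giles \cite{stogin} identified the accumulation of action errors as the obstacle to processing arbitrarily long strings. They observed that earlier memories come with no guarantee of stability, and they obtained one by placing a sigmoid in every cell. This leaves a basic question open. Must the memory be changed, or could a suitable controller make up for it? A controller may store its data redundantly, watch it degrade, and rewrite it. However, it can observe only one cell of each memory at a time, it cannot count beyond a constant without using the memory, and its repairs are as imprecise as its other actions.

This paper answers the question for soft stacks and for soft tapes of every dimension. A network \emph{stably decides} a language if it answers correctly on every string under all perturbations of some fixed size (Definition \ref{def:stable}). Let $D_2$ be the language of balanced strings with two kinds of brackets.

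\begin{theorem}\label{thm:main}
Consider networks with a bounded state and finitely many soft memories of one kind.
\begin{enumerate}
\item With stacks or one-dimensional tapes, every language decided by a multitape Turing machine in time $t(n)\ge n$ is stably decided in time $O(t(n)^2)$. Every network that stably decides $D_2$ takes time $\Omega(n^2)$. The languages stably decided in polynomial time are exactly those in $\mathsf P$.
\item With two-dimensional tapes, the stably decided languages are exactly the decidable ones. Every network that stably decides $D_2$ takes time $\exp(\Omega(n^{1/4}))$.
\item With tapes of dimension at least three, the stably decided languages are exactly the regular ones.
\end{enumerate}
\end{theorem}

The lower bounds allow arbitrary update maps. The constructions use sigmoid networks that are fed their own output tokens, and they work on an open set of weights. Since the stack of \cite{stogin} handles $D_2$ in real time, part 1 shows that its sigmoids save exactly a factor of order $n$ on this language. No controller can recover that factor.

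Both constructions use the blur as a measuring device. The controller cannot trust any distance it has moved, but a mark of age $t$ can be made to have width of order $\sqrt t$ whatever the adversary does. In one dimension, this width tells the controller how much redundancy to use. In two dimensions, it lets the controller take approximate square roots of durations. Repeated square roots allow an exact integer to be kept in the double logarithm of the age of a single spot.

\section{Related Work}

Continuous stacks go back to Das, Giles and Sun \cite{das} and Sun et al.\ \cite{sun}, whose stack consists of layers of variable thickness. Grefenstette et al.\ \cite{grefenstette} use the same principle. We treat these stacks in \S\ref{sec:layer}. Our soft stack is that of \cite{joulin}, and our soft tape is a nearest-neighbor version of the shifting memories of \cite{suzgun,deletang}. Memories with content addressing or sharpening \cite{graves} lie outside our model.

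Recurrent networks with exact arithmetic are Turing complete \cite{siegelmann}. With bounded state and noise they recognize only regular languages, as shown by Casey \cite{casey} and by Maass and Orponen \cite{maass}. Our lower bounds apply their covering argument to an infinite memory. Conversely, Omlin and Giles \cite{omlin} encode finite automata stably using steep sigmoids, and \cite{stogin} extends this method to stacks and tapes. \c{C}apuni and G\'acs \cite{capuni} construct a Turing machine that withstands random faults at its head. In their model, cells away from the head do not degrade.

The closest work on soft stacks is by Kasz\'as, Roy and Murray \cite{kaszas}. They express the superposition stack as the expectation of a randomized discrete stack, a representation we also use. They deduce that, with bounded logits, a token pushed $n$ steps earlier is retrieved with probability $O(n^{-1/2})$. This limits the retrieval of an individual token and leaves open what redundancy and rewriting can achieve. Theorem \ref{thm:main} bounds all encodings and controllers, and for stacks it gives a matching construction. We know of no earlier stable simulation of Turing machines with soft memories, nor of an earlier appearance of P\'olya's dichotomy \cite{polya} in their computational power.

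\section{Random Walk Representation of a Soft Memory}

We define the memories in \S\ref{sec:mem} and the networks in \S\ref{sec:net}. In \S\ref{sec:walk} we collect the facts about random walks that we need.

\subsection{The soft tape and the soft stack}\label{sec:mem}

\begin{definition}\emph{(Soft tape)}
A soft tape of dimension $d$ and width $\ell$ holds a function $m:\Z^d\to[-1,1]^\ell$, initially zero. Its reading is $m(0)$. An action is a pair $(v,p)$, where $v\in[-1,1]^\ell$ and $p$ is a probability distribution on the moves $\{0,\pm e_1,\dots,\pm e_d\}$. The action first sets $m(0)=v$, and then replaces $m$ by
$$x\mapsto\sum_e p(e)\,m(x+e).$$
\end{definition}

Positions are measured relative to the head. We call the $\ell$ coordinates \emph{channels}.

\begin{definition}\emph{(Soft stack)}
A soft stack is a one-dimensional soft tape whose reading is $m(-1)$.
\end{definition}

To recover the familiar form, put $K_i=m(-1-i)$ for $i\ge0$ and $K_{-1}=v$. The update is then $K_i\mapsto p(1)K_{i-1}+p(0)K_i+p(-1)K_{i+1}$. Accordingly, we call the moves $1,0,-1$ \emph{push}, \emph{stay} and \emph{pop}.

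\subsection{The network}\label{sec:net}

\begin{definition}\emph{(Network)}
A network has a state $Q^t\in[0,1]^N$ with fixed initial value, finitely many soft memories with joint reading $R^t$, and a finite set of tokens. It scans its input, followed by an end marker, from left to right. If $I^t$ is the one-hot encoding of the scanned character, step $t$ computes
$$y^t=\arg\max_y Z_y(Q^{t-1},R^{t-1},I^t),\qquad Q^t=F(Q^{t-1},R^{t-1},I^t,y^t),$$
with ties broken in a fixed order, and applies the actions $G(Q^t)$ to the memories. Each token has one fixed effect: do nothing, advance the input, accept, or reject. The maps $Z,F,G$ are arbitrary.
\end{definition}

An ordinary Stack RNN with bounded state is the special case in which the input advances at every step.

\begin{definition}\label{def:stable}\emph{(Stability)}
In an $\epsilon$-run, an adversary may, at every step, change the readings, the logits $Z$, the state and each written value $v$ by at most $\epsilon$ in the $L^\infty$ norm, and each distribution $p$ by at most $\epsilon$ in the $L^1$ norm. All quantities stay in their domains. A network stably decides $L$ if, for some $\epsilon>0$, every $\epsilon$-run on every input halts with the correct answer. It does so in time $T(n)$ if these runs take at most $T(n)$ steps on inputs of length at most $n$.
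\end{definition}

Our constructions are easier to describe as finite automata.

\begin{definition}\emph{(Program)}
An $\eta$-program is a finite automaton that controls the input head and the memories. At each step it sees the input character and an approximation $\hat r$ of the reading, and it commands an action for each memory. The coordinates of $\hat r$ lie in a fixed finite $\eta/4$-dense subset of $[-1,1]$. An adversary chooses $\hat r$ within $\eta$ of the true reading, and chooses the executed actions within $\eta$ of the commanded ones, in the norms above.
\end{definition}

Programs that use different memories can be run side by side, as a product automaton.

\begin{lemma}\label{lem:realize}
If an $\eta$-program decides $L$ against every adversary, then a sigmoid network stably decides $L$ within the same time. So does every network with sufficiently close weights.
\end{lemma}
\begin{proof}
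We may assume that each state of the program records the actions commanded on entering it. Take as tokens the triples $y=(q,\chara,\hat r)$ of a state, an input character and a grid point. Give each token the effect prescribed by the program, and let $\delta(y)$ be the next state. With $h_H(x)=1/(1+e^{-Hx})$, put
$$Z_{(q,\chara,\hat r)}=Q_q+I_\chara+2\langle R,\hat r\rangle-|\hat r|^2,\qquad F_q=h_H\bigl(\mathbf 1[q=\delta(y)]-\tfrac12\bigr).$$
For each memory let $v=\tanh(W_vQ)$ and $p=\operatorname{softmax}(W_pQ)$, choosing the columns so that each one-hot $Q$ gives its action to within $\eta/4$. Now take $H$ large and $\epsilon$ small. Then $Q$ is always nearly one-hot, and the executed actions are within $\eta$ of the commanded ones. Since $2\langle R,\hat r\rangle-|\hat r|^2=|R|^2-|R-\hat r|^2$, the selected token consists of the current state, the current character and a grid point within $\eta$ of the reading. Thus every $\epsilon$-run is a run of the program. By uniform continuity, an $\epsilon/2$-run with nearby weights is an $\epsilon$-run with these weights.
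\end{proof}

\subsection{The random walk}\label{sec:walk}

Fix a run and a memory, and let $(v_u,p_u)$ be the action executed at step $u$. Once the run is fixed, these actions are deterministic, however the controller and the adversary chose them. Let $\xi_u$ be independent moves with laws $p_u$, and put
$$S_t=\xi_1+\dots+\xi_t,\qquad X_t=\E S_t.$$
The \emph{sampled tape} is an ordinary tape with initial contents $m_0$, on which step $u$ writes $v_u$ in cell $S_{u-1}$. By linearity and induction, $m_t(x)$ is the expected content of its cell $S_t+x$ at time $t$ (compare \cite[Proposition 4]{kaszas}). The same induction gives
\begin{equation}\label{eq:sources}
m_t(x)=\E\,m_0(x+S_t)+\sum_{u=1}^t f_u\,\Prob(x+S_t-S_{u-1}=0),\qquad f_u=v_u-m_{u-1}(0).
\end{equation}
Here $\|f_u\|_\infty\le2$, and any moment may serve as time $0$. We will use the following standard estimates.

\begin{lemma}\label{lem:kernel}
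Let $\kappa$ be the law, and $\bar x$ the mean, of a sum of $\tau\ge1$ independent moves, each of which takes every value with probability at least $\mu>0$. There is $C=C(\mu,d)$ for which the following hold.
\begin{enumerate}
\item[(i)] $\kappa(x)\le C\tau^{-d/2}$. If $d=2$, then $\kappa(x)\le C/(\tau+|x-\bar x|^2)$.
\item[(ii)] $\sum_x|\kappa(x+e_i)-\kappa(x)|\le\sqrt{2/(\mu\tau)}$. Here the lower bound $\mu$ is needed only for the moves $0$ and $e_i$.
\item[(iii)] Let $d=2$, fix $\sigma>0$, and suppose that every move has covariance within $\delta$ of $\sigma^2I$. As $\tau\to\infty$ and $\delta\to0$, uniformly in $x$ and in the laws of the moves,
$$2\pi\sigma^2\tau\,\kappa(x)-\exp\bigl(-|x-\bar x|^2/(2\sigma^2\tau)\bigr)\to0.$$
\end{enumerate}
\end{lemma}
\begin{proof}
The characteristic function of a move satisfies $|\hat p(\psi)|^2\le1-\mu^2\sum_i(1-\cos\psi_i)$, so $|\hat p(\psi)|\le e^{-c|\psi|^2}$ on $[-\pi,\pi]^d$. Fourier inversion gives the first bound in (i). The second is trivial for $\tau=1$. Otherwise split the sum into two halves. If the total is $x$, one half deviates from its mean by at least $|x-\bar x|/2$. By Chebyshev's inequality this has probability $O(\tau/|x-\bar x|^2)$, and the other half then takes the required value with probability $O(1/\tau)$. Combining this with the first bound proves (i).

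For (ii), regard each move as being, with probability $2\mu$, a fair choice between $0$ and $e_i$. Given that there are $J$ fair choices, the sum in (ii) is at most twice the largest binomial probability, hence at most $2/\sqrt{J+1}$. Now use $\E[1/(J+1)]\le1/(2\mu\tau)$ and Jensen's inequality.

For (iii), rescale $\psi$ by $\sqrt\tau$ in the inversion formula. By Taylor expansion, the characteristic function of the centered sum converges locally uniformly to $e^{-\sigma^2|\psi|^2/2}$. It is dominated by $e^{-c|\psi|^2}$, so it also converges in $L^1$.
\end{proof}

\section{Limits of a Soft Memory}

For a language $L$, let $N_L(n)$ be the number of distinct residuals $\{z:wz\in L\}$ with $|w|\le n$. Thus $\log_2N_L(n)$ is the number of bits that must be remembered about such a prefix. Put
$$B_1(T)=\sqrt T,\qquad B_2(T)=\log^4(T+2),\qquad B_d(T)=1\quad(d\ge3).$$

\begin{theorem}\label{thm:lower}
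If a network with soft memories of dimension $d$ stably decides $L$ in time $T(n)$, then $\log N_L(n)=O(B_d(T(n)))$. For $d\ge3$ no time bound is needed.
\end{theorem}

The proof rests on a count of the contents that a memory can reach.

\begin{lemma}\label{lem:cover}
Fix $\epsilon>0$ and a finite set of actions, each of which gives every move positive probability. The contents reachable in at most $T$ steps can be divided into $2^{O(B_d(T))}$ classes of $L^\infty$ diameter at most $\epsilon$.
\end{lemma}
\begin{proof}
It suffices to treat one channel. Note that $m_t(x)=0$ for $|x|>t$.

Let $d=1$, and suppose that $\tau=\min(|x|,|x+1|)-1$ lies between $1$ and $t$. The last $\tau$ writes cannot affect positions $x$ and $x+1$. Apply (\ref{eq:sources}) from time $t-\tau$. Since $|m_{t-\tau}|\le1$, Lemma \ref{lem:kernel}(ii) gives
$$|m_t(x+1)-m_t(x)|\le C/\sqrt{1+|x|}.$$
This bound is trivial for all other $x$. Its sum over $[-T,T]$ is $O(\sqrt T)$. We may therefore cut $[-T,T]$ into $O(\sqrt T)$ intervals, on each of which every reachable content varies by at most $\epsilon/3$. Classify contents by their values, to within $\epsilon/3$, at one point of each interval.

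Let $d=2$. By (\ref{eq:sources}), $m_t$ is a linear combination of the functions $x\mapsto\tau\,\Prob(x+S_t-S_{t-\tau}=0)$, with coefficients of total absolute value at most $W=2(1+\ln T)$. These functions are uniformly bounded by Lemma \ref{lem:kernel}(i). Each is determined by how often each action occurs among the last $\tau$ steps, so they come from a fixed list of $(T+1)^{O(1)}$ functions. We now use Maurey's sampling argument \cite{pisier}. Add the negatives and the zero function to the list. Then $m_t/W$ is the mean of a random member of the list. By Hoeffding's inequality and a union bound over $O(T^2)$ positions, some average of $O(W^2\log(T+2))$ members is uniformly within $\epsilon/(2W)$ of $m_t/W$. There are $2^{O(B_2(T))}$ such averages.

Let $d\ge3$. Then (\ref{eq:sources}) gives $|m_t(x)|\le2C\sum_{\tau\ge|x|}\tau^{-3/2}$ for $x\ne0$. This is less than $\epsilon/2$ outside a fixed ball. Classify contents by their approximate values in that ball.
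\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\epsilon\le1$ witness stability. In the \emph{canonical run}, the adversary rounds each state to a fixed finite $\epsilon$-grid and mixes each $p$ with the uniform distribution, giving the latter weight $\epsilon/2$. The executed actions then satisfy the hypothesis of Lemma \ref{lem:cover}.

Let $|w|\le n$. If the canonical run halts before moving past $w$, the residual of $w$ is empty or contains every string. Otherwise it moves past $w$ within $T(n)$ steps. Label $w$ by the state and by the classes of the memories at that moment. There are $2^{O(B_d(T(n)))}$ labels.

Suppose that $w$ and $w'$ have the same label, and let $z$ be any string. On input $wz$, let the adversary behave canonically until $w$ has been passed. From then on, let it supply the readings, states and actions of the corresponding part of the canonical run on $w'z$. Applying the same action to two contents does not increase their $L^\infty$ distance. The supplied readings are therefore always within $\epsilon$ of the true ones, and this is an $\epsilon$-run. Hence $wz\in L$ if and only if $w'z\in L$. So the label determines the residual.
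\end{proof}

The $2^n$ strings of $n$ opening brackets have distinct residuals in $D_2$. This gives both time lower bounds of Theorem \ref{thm:main}. For $d\ge3$, the language has finitely many residuals and so is regular. Together with Lemma \ref{lem:realize}, this proves part 3.

We also note that an adversary may round all readings, states and actions to fixed finite sets of rational points. The controller then becomes a finite table, and $T$ steps can be simulated exactly with $O(T^d)$ numbers of $O(T)$ bits. Hence every stably decided language is decidable, and it lies in $\mathsf P$ if the network takes polynomial time. It remains to give the two constructions.

\section{Neural Network with Soft Stack Memory}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:stack}\emph{(Stable simulation with soft stacks)}
If a multitape Turing machine decides $L$ in time $t(n)\ge n$, then a network with soft stacks stably decides $L$ in time $O(t(n)^2)$. The same holds with one-dimensional soft tapes.
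\end{theorem}

In \S\ref{sec:read} we describe what a pop returns. In \S\ref{sec:clock1} we build a clock whose ticks near time $t$ are at least of order $\sqrt t$ apart. In \S\ref{sec:sim} we use it to write symbols thickly enough to survive. Throughout, $\eta$ is chosen last and is as small as required.

\subsection{Reading a blurred stack}\label{sec:read}

We call $X_t$ the \emph{height}. A commanded push, stay or pop produces a different move with probability at most $\eta/2$. Its mean is off by at most $\eta$, and its variance is at most $2\eta$.

After a pop at step $t+1$, the program knows $m_t(-1)$ to within $2\eta$. With a stack it uses the reading before the pop, and with a tape it uses the reading after. We say that the pop \emph{returns} this value. Our programs use no other readings, so they work for both memories.

Given $\Delta\ge40\sqrt{\operatorname{Var}S_t}+1$, call a step $u\le t$ \emph{visible} at time $t$ if
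$$X_{u-1}\le X_t+\Delta\qquad\text{and}\qquad X_w\ge X_t-\Delta\quad\text{for all }u-1\le w\le t.$$
In words, the step took place near the present height, and the stack has not since been much lower.

\begin{lemma}\label{lem:read}
Suppose that steps $t_0+1,\dots,t$ are pops and stays, with a pop among any $\rho$ consecutive steps, where $\rho\eta\le1/400$. Suppose also that $X_w<X_t-\Delta$ for some $w\le t_0$. Then, with probability at least $199/200$, the last write to cell $S_t-1$ of the sampled tape was made by a visible step $u\le t_0$.

In particular, if all visible steps $u\le t_0$ commanded the same value in some channel, a pop at step $t+1$ returns that value to within $0.02$.
\end{lemma}
\begin{proof}
By Kolmogorov's inequality, with probability at least $399/400$ we have $|S_w-X_w|\le(\Delta-1)/2$ for all $w\le t$. On this event the walk has been below $S_t-1$, so there is a last $u\le t$ with $S_{u-1}=S_t-1$. The walk stays above that cell afterward, and hence $u$ is visible.

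Suppose that $u>t_0$, and let $k=t-u+1$. If $J_k$ of the last $k$ moves differ from their commands, then $1=S_t-S_{u-1}\le-\lfloor k/\rho\rfloor+2J_k$, so $J_k/k\ge1/(2\rho)$. These faults are dominated by independent Bernoulli variables of mean $\eta/2$, whose averages form a reversed martingale. By Doob's inequality, such a $k$ exists with probability at most $\rho\eta\le1/400$.

The error in the last assertion is at most $2/200+3\eta\le0.02$.
\end{proof}

A \emph{segment} is a stretch of consecutive steps that command the same value while the height grows. Its bottom and top are the heights at its beginning and end, and its thickness is their difference.

\subsection{The stack clock}\label{sec:clock1}

\begin{proposition}\label{prop:clock1}
There are absolute constants $c,C>0$ such that, for all small $\eta$, an $\eta$-program with three soft stacks emits ticks at times $\theta_1<\theta_2<\cdots$ that satisfy, with $\theta_0=0$,
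$$\theta_k-\theta_{k-1}\ge ck,\qquad\theta_k\le Ck^2.$$
\end{proposition}
\begin{proof}
Let $\chara,\charb,\bot$ be the unit vectors of three channels, and put $\rho=10^{10}$ and $A=2000^2$. The program works in phases $j=0,1,2,\dots$, and the stacks are indexed modulo $3$. During phase $j$ it does three things at once.
\begin{itemize}
\item It \emph{writes} stack $j$ by pushing at every step. After each tick it passes to the next value in the sequence
$$0,\bot,0,0,\quad0,\chara,0,\charb,\quad0,\chara,0,\charb,\quad\dots$$
Each term gives one segment. The segments with value $\chara$ or $\charb$ are called \emph{pulses}.
\item It \emph{buries} stack $j-1$ by commanding $v=0$ and $p(1)=p(0)=\frac12$ at every step.
\item If $j\ge2$, it \emph{reads} stack $j-2$, awaiting the channels $\charb,\chara,\charb,\chara,\dots$ in turn. It pops at every step until the awaited channel returns at least $0.15$. It then pops only once every $\rho$ steps, and ticks when that channel first reaches each of $0.3$, $0.45$, $0.6$ and $0.75$. After the fourth tick it resumes fast popping and awaits the other channel. The phase ends when channel $\bot$ returns at least $\frac12$.
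\end{itemize}
Phases $0$ and $1$ are timed by the finite control. Each has $16$ ticks, which divide it into $17$ segments of $\rho^2$ steps. A stack with no task stays.

Let $\tau_j$ be the duration of phase $j$, and put
$$n_j=2+2^{\lfloor j/2\rfloor+1},\qquad g_j=\rho^22^{j/2}/900.$$
Then $2^{j/2}\le n_j\le4\cdot2^{j/2}$ and $n_j=2n_{j-2}-2$. We claim that phase $j$ has exactly $4n_j$ ticks, that each of its $4n_j+1$ segments lasts at least $g_j$ steps, and that $\tau_j\le A\rho^22^j$. The first two claims imply $\tau_j\ge\rho^22^j/225$. All three hold for $j=0,1$. Let $j\ge2$, and consider the stack being read during the first $A\rho^22^j$ steps of the phase.

\emph{Number of ticks.} At most $2A\rho^22^j$ steps have elapsed in total, so we may take $\Delta=60\sqrt A\,\rho\,2^{j/2}$. Phase $j-2$ wrote $n_j$ pulses, the last with value $\charb$, followed by a zero segment. Each of its segments has thickness at least $0.99g_{j-2}\ge10\Delta$. Steps before phase $j-2$ are invisible as long as the height is more than $\Delta$ above the bottom of its first segment. By Lemma \ref{lem:read}, a channel returns at most $0.02$ when the height is more than $\Delta$ from all segments of that channel. It returns at least $0.98$ when the height is more than $\Delta$ inside one.

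Thus the program meets the pulses in order. Each causes one slow stretch, which takes place within $\Delta+3$ of its top, and four ticks. The phase ends within $\Delta+3$ of the top of the $\bot$ segment.

\emph{Duration.} A slow stretch takes at most $3\Delta\rho$ steps. Together they take at most $720\sqrt A\,\rho^22^j=0.36A\rho^22^j$ steps. The fast pops take at most
$$(0.51\tau_{j-1}+\tau_{j-2})/0.99\le0.52A\rho^22^j$$
steps. So the phase does end within the period considered.

\emph{Spacing of ticks.} Let $W$ be the awaited channel of the sampled tape at the end of phase $j-2$, and put $\beta(t)=\E\,W(S_t-1)$. When the height is within $2\Delta$ of the top of a pulse, all visible steps before phase $j$ belong to phase $j-2$. By Lemma \ref{lem:read}, a pop at step $t+1$ then returns $\beta(t)$ to within $0.02$.

The sum of the $\tau_{j-1}$ burial moves is independent of $W$ and of all other moves. Averaging over it first and using Lemma \ref{lem:kernel}(ii) with $\mu=\frac14$, we get
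$$|\beta(t+1)-\beta(t)|\le\Prob(\xi_{t+1}\ne0)\sqrt{8/\tau_{j-1}}.$$
Hence $\beta$ changes by at most $3/\sqrt{\tau_{j-1}}$ from one pop to the next. From the pop just before one of the five levels is reached to the pop at which the next is reached, $\beta$ rises by at least $0.11$. Successive levels are therefore reached at least $\sqrt{\tau_{j-1}}/30$ slow pops apart. This takes at least $\rho\sqrt{\tau_{j-1}}/30\ge g_j$ steps. After the last tick, the program must still descend through the last pulse and three zero segments, apart from a distance $2\Delta+6$. This takes at least $3\cdot0.99g_{j-2}\ge g_j$ steps. The claims follow.

Finally, if tick $k$ lies in phase $j$, then $k$ is within constant factors of $2^{j/2}$. This proves the proposition.
\end{proof}

\subsection{Proof of stability of the simulation}\label{sec:sim}

\begin{proof}[Proof of Theorem \ref{thm:stack}]
First replace the Turing machine by a discrete machine with $k$ stacks that performs $O(t(n))$ operations. Each operation pushes a symbol or pops and returns one, and bottom markers ensure that an empty stack is never popped. We can arrange that, for some constant $B$,
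\begin{equation}\label{eq:fresh}
\text{a symbol popped by operation $i$ was pushed by an operation $i'\ge i/B$.}
\end{equation}
To do so, work in rounds. Round $r$ simulates $2^r$ steps, counted by popping a unary counter while building one twice as long. It then pours every stack onto a spare stack and back, markers included. Round $r$ takes $\Theta(2^r)$ operations and pops only symbols pushed in rounds $r-1$ and $r$. Property (\ref{eq:fresh}) persists if we prefix a constant number $i_0$ of dummy operations.

\emph{The program.} Run the clock of Proposition \ref{prop:clock1}, with its constants $c$ and $C$, and fix an integer $\nu\ge24kC/c$. Use $k$ further soft stacks, with a channel for each symbol and an extra channel $\bot$. Whenever one of them is not being popped, it \emph{creeps}: it pushes at steps divisible by $\nu$ and stays otherwise. The commanded value is $0$ unless stated otherwise. The operations are carried out as follows.
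\begin{itemize}
\item A dummy operation waits for a tick.
\item To push $\chara$, wait for a tick, and creep with the values $0,\bot,0,\chara,0$ during the next five gaps between ticks. These five segments form a \emph{record}.
\item To pop, pop at every step until some symbol channel returns at least $\frac12$, and report that symbol. Then continue until channel $\bot$ returns at least $\frac12$.
\end{itemize}
We take $\eta\le1/(4\nu)$, so a creeping stack never falls by as much as $1$. Put $\Delta_i=800\sqrt{C\eta}\,i+5$. We show by induction on time that all heights stay above $-1$, that every pop operation $i$ reports the correct symbol, and that it stops within $2\Delta_i$ of the top of the $\bot$ segment of its record.

\emph{Time.} Let $t$ be a time during operation $i>i_0$. Creeping has raised each stack by at most $2t/\nu+1$ in total. For large $i_0$, at most $3kt/\nu$ steps have therefore been spent popping. Any $J$ distinct gaps between ticks have total length at least $cJ^2/2$. So at most $\sqrt{6kt/(c\nu)}\le\frac12\sqrt{t/C}$ whole gaps lie within pop operations, and the number of ticks so far is at most $6i+\frac12\sqrt{t/C}$. This number is also at least $\sqrt{t/C}-1$. Hence
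$$t\le196\,Ci^2.$$
Since $\operatorname{Var}S_t\le2\eta t$, we may use $\Delta=\Delta_i$ in Lemma \ref{lem:read}.

\emph{Thickness.} At least half of the first $i'$ operations wait for a tick. The segments written by operation $i'$ therefore last at least $ci'/2$ steps, and for large $i_0$ they have thickness at least $ci'/(4\nu)$. Suppose that operation $i$ should pop the record $r$. By (\ref{eq:fresh}), all segments of $r$ and of later records have thickness at least $ci/(4\nu B)$. This is at least $10\Delta$ when $\eta$ is small and $i_0$ is large.

\emph{Correctness.} All later records on this stack have already been popped. Each of those operations stopped more than $7\Delta$ below the symbol segment of its record, so the steps of that segment are invisible now. Each also stopped above the bottom of its record. Thus, between the completion of $r$ and operation $i$, the height never fell more than $1$ below the top of $r$. Steps before $r$ are invisible while the height is more than $\Delta$ above the bottom of $r$.

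By Lemma \ref{lem:read} with $\rho=1$, the first symbol channel to reach $\frac12$ is that of $r$, and it does so within $2\Delta$ of the top of its segment. From then on, the steps between $r$ and operation $i$ are too high to be visible. Channel $\bot$ therefore next reaches $\frac12$ within $2\Delta$ of the top of the $\bot$ segment of $r$. In particular the height stays above the bottom of $r$. This completes the induction.

The program halts correctly within $O(t(n)^2)$ steps, and Lemma \ref{lem:realize} turns it into a network.
\end{proof}

This completes part 1 of Theorem \ref{thm:main}.

\subsection{The layered stack}\label{sec:layer}

The example of instability in \cite{stogin} concerns the stack of \cite{das,sun,grefenstette}. An action removes a thickness $p_-\in[0,1]$ from a pile of layers, and then adds a layer of thickness $p_+\in[0,1]$ and value $v$. The reading is the integral of the value over the top unit of thickness. Errors in $p_\pm$ make this stack drift, but they do not blur its interior. The same records then work without a clock.

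\begin{proposition}\label{prop:layer}
With layered stacks, a language decided by a multitape Turing machine in time $t(n)\ge n$ is stably decided in time $O(t(n))$.
\end{proposition}
\begin{proof}
Use the program of \S\ref{sec:sim} with $k$ stacks. Creep with $(p_+,p_-)=(1/(5k),0)$, pop with $(0,1)$, and let each segment last $50k$ steps. For small $\eta$, each segment has thickness between $9$ and $11$. A pop step removes a net thickness between $1-2\eta$ and $1$. It leaves on top a spurious layer of thickness at most $\eta$, which the next pop step removes. So a pop operation reports the highest symbol segment, removes all of it, and stops in the $\bot$ segment of the same record.

A push operation takes constant time. In $T$ steps, creeping adds a total thickness of at most $2T/5$ to the $k$ stacks, so at most $T/2$ steps are pops. Hence $T=O(t(n))$. Lemma \ref{lem:realize} applies with sigmoid outputs for $p_\pm$.
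\end{proof}

\section{Neural Network with Planar Tape Memory}

By Theorem \ref{thm:lower}, planar tapes admit no simulation with polynomial overhead. They are nevertheless universal.

\begin{theorem}\label{thm:plane}\emph{(Stable simulation with planar tapes)}
Every decidable language is stably decided by a network with two-dimensional soft tapes.
\end{theorem}

In \S\ref{sec:clock2} we build a clock whose head circles a spreading spot. In \S\ref{sec:reuse} we show how to restart it on a used tape. In \S\ref{sec:counter} we build an exact counter from six such tapes.

We use four move distributions, one for each direction $e\in\{\pm e_1,\pm e_2\}$. To \emph{head in direction} $e$, give weight $0.55$ to $e$, weight $0.05$ to each of $-e$ and $0$, and weight $0.175$ to each perpendicular move. The mean is $e/2$ and the covariance is $\sigma^2I$, where $\sigma^2=0.35$. For small $\eta$, Lemma \ref{lem:kernel} applies with $\mu=0.04$. We write $C_0$ for absolute constants.

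While the direction is fixed, $X_u$ advances along it by at least $0.4$ per step. If $U$ is such a stretch of steps and $t-u+1\ge\tau\ge1$ for all $u\in U$, then Lemma \ref{lem:kernel}(i) gives, for every $x$,
\begin{equation}\label{eq:line}
\sum_{u\in U}\Prob(x+S_t-S_{u-1}=0)\le\sum_{u\in U}\frac{C}{\tau+|x+X_t-X_{u-1}|^2}\le\frac{C_0}{\sqrt\tau}.
\end{equation}

\subsection{The planar clock}\label{sec:clock2}

The \emph{age} of a clock is the time since it was started. To wait one \emph{beat} is to wait for the second tick from now.

\begin{definition}\emph{(Quiet tape)}
Given $\gamma>0$, a content $m_0$ is quiet up to age $a$ if
$$\|\E\,m_0(S_t)-m_0(0)\|_\infty\le\gamma$$
for every $t\le a$ and every sequence of $t$ perturbed moves of the four kinds with $|X_t|\le3\sqrt t$.
\end{definition}

\begin{proposition}\label{prop:clock2}
There are absolute constants $\gamma>0$ and $C\ge2$ such that, for all small $\eta$, there is an $\eta$-program with one planar tape and the following properties. Up to any age for which its initial content is quiet, $|X_t|\le2\sqrt t$, and a beat begun at age $a\ge1$ lasts between $\sqrt a/C$ and $C\sqrt a$ steps.
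\end{proposition}
\begin{proof}
We choose a large integer $\Lambda$, a large integer $t_1$, and small numbers $g$, $\gamma$, $\eta$, in this order.

\emph{The program.} There are three channels, indexed modulo $3$. The program stores its first reading $\hat r^0$. It puts $s_i=-1$ if $\hat r^0_i\ge0$, and $s_i=1$ otherwise. The \emph{signal} in channel $i$ is $s_i(\hat r_i-\hat r^0_i)$. Epoch $k$ runs from age $t_k$ to age $t_{k+1}$, where $t_0=0$ and $t_2=\Lambda t_1$. During epoch $k$, the program writes back its reading with a \emph{deposit} $s_kg$ added in channel $k$. Thus $f_u$ equals this deposit to within $2\eta$.

Put $P_t=X_t/(\sigma\sqrt t)$. Epochs $0$ and $1$ follow a fixed sequence of commands and tick at every step. They alternate east and west, except that their last $O(\sqrt{t_2})$ steps bring $P_{t_2}$ within $0.01$ of $(-1.18,-1.18)$. We have $|X_t|\le2\sqrt t$ throughout.

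From then on, the head travels in \emph{legs} directed east, north, west and south in turn, with a tick at the end of each. During epoch $k\ge2$, the program watches the signal in channel $k-2$. A leg ends when this signal falls below half of its maximum so far on that leg. An epoch ends with the first leg whose maximum is less than $1/\Lambda$ times the maximum on the epoch's first leg. Only finitely many grid values need to be stored.

We prove the following by induction on time.
\begin{enumerate}
\item[(a)] $|X_t|\le2\sqrt t$.
\item[(b)] A leg begun at age $u$ lasts between $2\sqrt u$ and $4\sqrt u$ steps. At its end, the component of $P_t$ in its direction lies in $[1.1,1.25]$.
\item[(c)] $\Lambda/2\le t_{k+1}/t_k\le2\Lambda$ for $k\ge1$.
\end{enumerate}
The upper bounds in (b) and (c) also apply to the leg and epoch in progress. Note that (a) at time $t-1$ gives $|X_t|\le3\sqrt t$, so quietness may be used at time $t$.

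\emph{Accumulated errors.} We first show that
\begin{equation}\label{eq:green}
\sum_{u\le t}\Prob(S_t=S_{u-1})\le\Gamma,
\end{equation}
where $\Gamma\ge1$ depends only on $t_2$. Steps $u\le t_2$ contribute at most $t_2$. Steps $u\le t/2$ contribute $O(1)$ by Lemma \ref{lem:kernel}(i). By (b), the other steps lie in $O(\sqrt t)$ legs, each completed one having at least $\sqrt t$ steps. By (\ref{eq:line}), these contribute at most
$$2C_0+\sum_{1\le j\le O(\sqrt t)}C_0\,(j\sqrt t)^{-1/2}=O(1).$$
Take $g=1/(4\Gamma)$. By (\ref{eq:sources}) and (\ref{eq:green}), each signal equals the contribution of the deposits in its channel, up to an error of at most $\gamma+2\eta\Gamma+2\eta$. That contribution lies in $[0,\frac14]$. By the choice of signs, all commanded values therefore lie in $[-1,1]$.

\emph{Shape of the spot.} Let $t$ lie in epoch $k\ge2$. All deposits in the watched channel were made at steps $u\le t_{k-1}\le2t/\Lambda$, and for these steps $|X_{u-1}|\le2\sqrt{2t/\Lambda}$. Their total size $M_k$ is at least $gt_{k-1}/2$, so $M_k/t\ge g/(10\Lambda^2)$ by (c). Apply Lemma \ref{lem:kernel}(iii) to each deposit. With our order of constants, the watched signal is
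\begin{equation}\label{eq:spot}
\frac{M_k}{2\pi\sigma^2t}\Bigl(e^{-|P_t|^2/2}\pm0.001\Bigr),
\end{equation}
where $\pm$ denotes an error of at most the stated size.

\emph{One leg.} Consider a leg begun at age $u$. Let $x$ be the component of $P_t$ in its direction, and let $z$ be the perpendicular component at its start. Within $4\sqrt u$ steps, the relative change in $t$ and the change in the perpendicular component are as small as we wish, because $t_1$ is large and $\eta$ is small. By (b) for the two preceding legs, or by the initial placement, the leg starts with $-x$ and $|z|$ in $[1.05,1.3]$. During the leg, (\ref{eq:spot}) becomes
$$\frac{M_k\,e^{-z^2/2}}{2\pi\sigma^2u}\Bigl(e^{-x^2/2}\pm0.005\Bigr),$$
and $x$ increases at a rate close to $1/(2\sigma\sqrt u)$. The leg cannot end while $x\le0$, since the main term is then increasing and exceeds $0.4$. As $e^{-1.1^2/2}>0.54$ and $e^{-1.24^2/2}<0.47$, it ends with $x\in[1.1,1.25]$. So $x$ increases by between $2.15$ and $2.55$, which takes between $2\sqrt u$ and $4\sqrt u$ steps. This proves (b). Both components of $P_t$ stay below $1.4$ in absolute value, which proves (a).

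\emph{One epoch.} The maximum on this leg is $\zeta M_k/(2\pi\sigma^2u)$ for some $\zeta\in[0.4,0.6]$. So epoch $k$ cannot end with a leg begun before $\frac23\Lambda t_k$, and it ends at the latest with the first leg begun after $\frac32\Lambda t_k$. This proves (c).

The bounds on beats follow from (b), with $C$ enlarged to cover ages below $t_2$.
\end{proof}

\subsection{Reusing a tape}\label{sec:reuse}

A tape that is not running a clock \emph{rests}: it heads east and writes back its reading. During a rest, $\|f_u\|_\infty\le2\eta$.

\begin{lemma}\label{lem:rest}
There is an absolute constant $D$ such that the following hold for all small $\eta$.
\begin{enumerate}
\item[(i)] A tape with arbitrary content that rests for $\tau$ steps becomes quiet up to age $\tau/D$.
\item[(ii)] Suppose that an initially blank tape has been used only for rests and clock runs. Suppose that each run began quiet for its whole length $a_i$, and was followed by a rest of length $r_i\ge Da_i^{2/3}$. Then the tape is quiet up to every age.
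\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply (\ref{eq:sources}) to the rest. The sum is at most $2C_0\eta$ everywhere, by (\ref{eq:line}). The first term has Lipschitz constant $O(\tau^{-1/2})$, by Lemma \ref{lem:kernel}(ii). If $|X_t|\le3\sqrt t$, then $\E|S_t|\le4\sqrt t$. So the quantity in the definition of quietness is $O(\sqrt{t/\tau}+\eta)$. This is at most $\gamma$ for $t\le\tau/D$ when $D$ is large and $\eta$ is small.

(ii) Let the present be time $0$, so that $X_0=0$. Number the runs backward in time, and put $F_i=r_1+\dots+r_i$. Any two mean positions in run $i$ are within $4\sqrt{a_i}\le r_i/10$ of each other, and each resting step moves at least $0.4$ east. Hence, for a past step $u$, the distance $|X_{u-1}|$ is at least $0.3$ times the number of resting steps from $u$ onward. In run $i$ it is at least $0.3F_i$.

If $t\ge0$ and $|X_t|\le3\sqrt t$, then $1+|X_{u-1}|^2\le18(1+t+|X_t-X_{u-1}|^2)$. Applying (\ref{eq:sources}) from the blank tape, and then Lemma \ref{lem:kernel}(i), we obtain
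$$\|\E\,m_0(S_t)\|_\infty\le C_0\sum_{u\le0}\frac{\|f_u\|_\infty}{1+|X_{u-1}|^2}=O\Bigl(\eta+\sum_i\frac{a_i}{F_i^2}\Bigr).$$
Moreover,
$$\sum_i\frac{a_i}{F_i^2}\le D^{-3/2}\sum_i\frac{r_i}{F_i^{3/2}}\le D^{-3/2}\sum_{n\ge1}n^{-3/2}.$$
So $\|\E\,m_0(S_t)\|_\infty\le\gamma/2$ for large $D$ and small $\eta$. This includes $t=0$, and the claim follows.
\end{proof}

We now fix $\eta$. The remaining constants affect only the size of the finite control.

\subsection{Proof of stability of the counter}\label{sec:counter}

All logarithms below have base $2$. Put $\varphi(a)=\log\log a$. A counter uses three \emph{main} tapes and three \emph{probe} tapes. Its value is represented by $\varphi(a)$, where $a$ is the age of a clock running on a main tape. Multiplying a large age by a constant barely changes $\varphi$, while taking its square root subtracts exactly $1$.

We need one procedure to measure $\varphi(a)$ and another to reduce $a$. In both lemmas, $a$ exceeds a sufficiently large constant, and clocks on main tapes are assumed to start quiet up to every age.

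\begin{lemma}\label{lem:probe}\emph{(Probe)}
Given a main clock of age $a$, a procedure using the probe tapes runs for at most $a$ steps and determines a number $\hat\varphi\in\frac1{100}\Z$ with $|\hat\varphi-\varphi(a)|\le0.05$. The finite control learns $\hat\varphi$ modulo $8$, and whether $\hat\varphi$ is below a given constant.
\end{lemma}
\begin{proof}
Let $x_*$ be a large constant. First rest all probe tapes for $\lceil3DC^2\rceil$ beats of the main clock. Let $x_0\in[a,2a]$ be its age afterward. Then proceed in stages. Stage $1$ lasts one beat of the main clock. At the beginning of stage $i$, start a clock on probe tape $i\bmod3$. Stage $i+1$ lasts one beat of that clock, after which its tape rests. Let $x_i$ be the duration of stage $i$, and stop after the first stage with $x_i\le x_*$. The finite control can detect this and record $x_i$.

As long as the tapes are quiet,
\begin{equation}\label{eq:root}
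\sqrt{x_{i-1}}/C\le x_i\le C\sqrt{x_{i-1}}.
\end{equation}
The clock started in stage $i$ runs for at most $x_i+C\sqrt{x_i}\le2x_i$ steps, since $x_i\ge\sqrt{x_*}/C$. For $i\ge2$, its tape rested throughout stage $i-1$, and $x_{i-1}\ge2Dx_i$ because $x_{i-1}>x_*$. For $i=1$, it rested for at least $3DC\sqrt a\ge2Dx_1$ steps. By Lemma \ref{lem:rest}(i) and induction, the tapes are quiet for as long as they are used.

The durations at least halve from stage to stage, so the procedure stops after $O(\sqrt a)\le a$ steps. By (\ref{eq:root}),
$$|\log x_i-2^{-i}\log x_0|\le2\log C.$$
At the last stage, $\log x_i\ge\frac12\log x_*-\log C$. For large $x_*$ it follows that $|i+\varphi(x_i)-\varphi(x_0)|\le0.01$. Also $|\varphi(x_0)-\varphi(a)|\le0.01$ for large $a$. Let $\hat\varphi$ be $i+\varphi(x_i)$ rounded to a multiple of $0.01$. The finite control needs only to count the stages modulo $8$ and up to a constant.
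\end{proof}

\begin{lemma}\label{lem:shrink}\emph{(Shrink)}
There is a constant $c>0$ with the following property. Given a main clock of age $a$, a procedure starts a clock on another main tape and ends when the new clock has an age between $ca$ and $a/4$.
\end{lemma}
\begin{proof}
Start the new clock, wait one step, and proceed in rounds, each lasting one beat of the old clock. In each round, try to wait $J=\lceil8C^2\rceil$ consecutive beats of the new clock. End after the first round in which these beats are not completed.

Suppose that a round begins when the new clock has age $b\le a/4$. The round lasts between $\sqrt a/C$ and $2C\sqrt a$ steps. The $J$ beats would take between $8C\sqrt b$ and $C'\sqrt b$ steps for a constant $C'$, since each beat multiplies the age by at most $1+C$. So the round is not the last if $b<a/(CC')^2$, and it is the last if $b\ge a/8$. The final age is at most $a/8+4C\sqrt a\le a/4$.
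\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Fix a large integer $\varphi_0$. A counter with value $n\ge0$ has \emph{target} $\varphi^*=\varphi_0+n$. The finite control stores only $\varphi^*$ modulo $8$. To initialize the counter, run a clock on a blank main tape for $2^{2^{\varphi_0}}$ steps. Then repeat the following cycle forever: probe the current clock, and if $\hat\varphi>\varphi^*$, shrink. After a shrink the new clock becomes current and the old tape rests. The three main tapes are used in cyclic order.

We maintain $|\varphi(a)-\varphi^*|\le1.5$ at the start of each cycle. This keeps all ages large enough for the two lemmas. It also means that $\hat\varphi-\varphi^*$ is determined by residues modulo $8$, so the cycle can be carried out.

The main tapes are quiet when needed. Indeed, a tape retired by a shrink begun at age $a$ has run for at most $2a$ steps. It rests throughout the next shrink, which begins at age at least $ca$ and so lasts at least $c^2a\ge D(2a)^{2/3}$ steps. Lemma \ref{lem:rest}(ii) applies by induction.

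A cycle multiplies the current age by a factor in $[c,2]$, so it changes $\varphi(a)$ by at most $0.05$ when $\varphi_0$ is large. If $\varphi(a)>\varphi^*+0.05$, the cycle at least halves the age. If $\varphi(a)<\varphi^*-0.05$, it increases the age by at least one. Consequently, while the target is fixed, a cycle never raises $|\varphi(a)-\varphi^*|$ above the larger of its previous value and $0.1$. After finitely many cycles this distance is at most $0.1$.

Declare the counter \emph{ready} when a probe gives $|\hat\varphi-\varphi^*|\le0.2$. This eventually happens, and from then on $|\varphi(a)-\varphi^*|\le0.25$ at the start of each cycle until the target changes. A ready counter has value zero if and only if $\hat\varphi<\varphi_0+\frac12$. To increment it, or to decrement it when it is nonzero, change the target by $1$ between two cycles and wait until it is ready again. This preserves the invariant.

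We have built a counter whose increments, decrements and zero tests are exact and terminate against every adversary. It holds its value indefinitely between operations. Finitely many such counters can run side by side, and a finite automaton with finitely many counters can decide any decidable language \cite{minsky}. Lemma \ref{lem:realize} completes the proof.
\end{proof}

This proves part 2 of Theorem \ref{thm:main}.

\section{Discussion and Complexity}

The following table compares the memories. The first row follows from the stability estimate of \cite{stogin} together with Lemma \ref{lem:realize}. The other rows are proved here.

\begin{center}
\begin{tabular}{lll}
\toprule
Memory & Stably Turing complete & Optimal time for $D_2$\\
\midrule
Stacks with a sigmoid in each cell & yes & $\Theta(n)$\\
Layered stacks & yes & $\Theta(n)$\\
Soft stacks, or soft tapes with $d=1$ & yes & $\Theta(n^2)$\\
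Soft tapes with $d=2$ & yes & finite, at least $\exp(\Omega(n^{1/4}))$\\
Soft tapes with $d\ge3$ & no & impossible\\
\bottomrule
\end{tabular}
\end{center}

The role of dimension can be seen in (\ref{eq:sources}). A write made $\tau$ steps ago affects the reading by $O(\tau^{-d/2})$. For $d\ge3$ these effects are summable, so the whole distant past is weaker than the reading error. For $d\le2$, many writes in one region can add up to a lasting mark. The constructions show that a finite controller can make and find such marks even though its motion is perturbed.

The positive results concern expressive power and make no claim about training. Their constants are large, and the tolerated perturbation is correspondingly small. They use the emitted token to make discrete decisions, and they assume that the averaging inside the memory is exact once the perturbed action is given. The lower bounds hold despite these allowances. They do require a bounded state, so they do not cover controllers with unbounded counting cells.

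Two questions remain open. Our simulations use several memories, and we have not determined the power of a single soft stack. In the plane, our counter needs about $2^{2^{n+\varphi_0}}$ steps to reach the value $n$, which leaves a wide gap to Theorem \ref{thm:lower}.

\section{Conclusion}

We classified the languages that recurrent networks can stably decide with soft stacks and tapes. A nonlinearity in the memory cells is not needed for Turing completeness: a controller can compensate for blurred stacks at quadratic cost, and no controller with bounded state can do so more cheaply in general. Compensation remains possible on planar tapes, at superpolynomial cost. From dimension three onward, a stable network with soft tapes is no more powerful than a finite automaton.

\end{document}
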